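\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sr}{^\star}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Lipschitz projection algorithms for distributed constrained optimization: linear convergence is lost in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex consensus optimization in $\R^d$ with two or more agents. Each agent accesses a smooth cost through gradients and a closed convex constraint set through projections, and the sets have a common interior point. We ask whether a deterministic algorithm whose maps are Lipschitz, uniformly in time, can converge linearly on every such problem, with constants that may depend on the problem. This is possible if and only if $d\le2$. For $d\ge3$, every such algorithm has error at least $\exp(-C\sqrt{t\log t})$ at infinitely many iterations $t$ on some fixed problem, even with unlimited memory and a central coordinator. In particular, none is exponentially stable on all problems. The bound is sharp: on every fixed connected undirected network, a time-varying Lipschitz distributed algorithm attains error $O(\exp(-c\sqrt{t\log t}))$ on every problem. The lower bound rests on a convex set whose projection map reveals the position of the optimum only through a very weak signal, which a Lipschitz algorithm must amplify again and again.

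\medskip\noindent\textbf{Keywords} Distributed constrained optimization $\cdot$ Linear convergence $\cdot$ Exponential stability $\cdot$ Lower complexity bounds

\smallskip\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C60 $\cdot$ 93A14 $\cdot$ 93D23
\end{abstract}

\section{Introduction}

\subsection{Problem overview}
The agents $\cN=\{1,\dots,n\}$, $n\ge2$, of a network wish to find the solution $\theta\sr$ of
\begin{equation}\label{problem}
\min_{\theta\in\R^d}\ f(\theta):=\sum_{i\in\cN}f_i(\theta)\qquad\text{subj. to}\quad\theta\in X_i,\quad i\in\cN .
\end{equation}
The cost $f$ is strongly convex and the sets $X_i$ are closed and convex. Agent $i$ can evaluate $\nabla f_i$ and the projection $P_{X_i}$.

If the projection onto $\bigcap_iX_i$ were available, the projected gradient method would be a contraction. When the constraints are divided among the agents, a linear rate is much harder to obtain. Ren, Bin, Notarnicola and Parisini \cite{RBNP} identify exponential stability under local convex constraints as an open problem for discrete-time algorithms. They solve it for a primal-dual method when $X_i=\{g_i\le0\}$, the data are twice continuously differentiable, and the gradients of the active constraints are linearly independent. Their exposition treats $d=1$.

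This paper asks whether such regularity is needed only by particular methods and proofs. \emph{Is there any well-behaved dynamical system that converges linearly to $\theta\sr$ under convexity and a Slater condition alone?} By well-behaved we mean that its maps are Lipschitz. This is the standard setting for small-gain and time-scale separation arguments, and for deducing robustness from exponential stability. It contains every method built from gradients, projections and linear operations with bounded coefficients.

\subsection{Related Works}
Linear convergence is well understood for unconstrained distributed problems \cite{QL,BNP22} and for a nonsmooth term shared by all agents \cite{ARYS}. With agent-specific terms, the available results need more structure. Examples are piecewise linear-quadratic data \cite{LFP}, metric subregularity or calmness conditions \cite{GSCW,YX}, and smooth regular constraints \cite{RBNP}, whose analysis builds on the centralized result \cite{BNP24}.

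The closest negative result is due to Alghunaim, Ryu, Yuan and Sayed \cite[Sec.~VI]{ARYS}, who adapt a bound of Woodworth and Srebro \cite{WS}. They show that gradient-proximal algorithms need order $\varepsilon^{-1/2}$ iterations in the worst case when the nonsmooth terms are agent-specific. Their bound needs no Lipschitz assumption, but the hard problem changes with $\varepsilon$ and its dimension tends to infinity. As noted in \cite[Rem.~5]{GSCW}, it is compatible with dimension-dependent linear rates. No bound for unrestricted algorithms can close this gap, since cutting-plane methods converge linearly in fixed dimension \cite{NY}.

Other negative results concern a given iteration or a narrow class. Yuan and Xiao \cite[Rem.~4]{YX} exhibit sublinear convergence of Proximal-Tracking without calmness. Luke, Teboulle and Thao \cite{LTT} derive subregularity as a necessary condition for linear convergence of a given fixed-point iteration. Qu and Li \cite{QL} exclude linear convergence for a class of Lipschitz consensus-gradient updates without auxiliary states. We know of no earlier result that excludes problem-dependent linear rates for all Lipschitz algorithms in fixed dimension.

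\subsection{Contribution}
We determine the best rate that deterministic Lipschitz algorithms can guarantee for \eqref{problem}, assuming Lipschitz gradients and a feasible set with nonempty interior. For $d\le2$ it is linear. For $d\ge3$ it is $\exp(-\Theta(\sqrt{t\log t}))$, which corresponds to
\[
\Theta\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)
\]
iterations for accuracy $\varepsilon$.

The lower bound holds on a single problem, at infinitely many iterations. In the hard problems all agents have the same, almost quadratic, cost. For $d=3$, one set is almost a ball, the others are a fixed half-space, and the boundaries meet almost orthogonally at the optimum. Among the problems of this kind, the hard ones are generic in the sense of Baire. The bound also covers locally Lipschitz time-invariant algorithms with bounded finite-dimensional state.

The matching algorithms are time-varying, use a spanning tree of a fixed network, and have slowly growing memory. They serve to show that the threshold and the rate are exact, and we prove convergence rates for them, not Lyapunov stability.

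We use several classical ideas: resisting oracles and center-of-gravity cuts \cite{NY}, exact penalties, and Goffin's geometrically decreasing stepsizes \cite{Goffin}. The main new ingredient is the interplay, in Section~\ref{s.lower}, between a nearly tangential ridge on a constraint set and the bounded gain of the algorithm.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and the norm of a tuple of vectors is the largest norm of its entries. We write $\mathbb B_r(x)$ for the closed ball, $\Pi_r$ for the projection onto $\mathbb B_r(0)$, and $d_H$ for the Hausdorff distance. A vector $N$ is \emph{normal} to a convex set $X$ at $x\in X$ if $\sprod{N}{x'-x}\le0$ for all $x'\in X$. A set is \emph{residual} if it contains a countable intersection of open dense sets. Residual subsets of an open subset of a complete metric space are dense in it.

\section{Main Result}
Section~\ref{s.ass} lists the assumptions, Section~\ref{s.alg} defines the algorithms under study, and Section~\ref{s.res} states the theorems.

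\subsection{Standing Assumptions}\label{s.ass}
\begin{assumption}\label{a.data}
Each $f_i$ has a Lipschitz gradient, and $f$ is $\mu_f$-strongly convex for some $\mu_f>0$. Each $X_i$ is closed and convex, and $\bigcap_iX_i$ has nonempty interior.
\end{assumption}

The next assumption is used only for the upper bounds.

\begin{assumption}\label{a.net}
The network is fixed, undirected and connected, and the agents operate synchronously.
\end{assumption}

\subsection{Lipschitz Algorithms}\label{s.alg}
A \emph{query} is a tuple $q=(y_i,z_i)_{i\in\cN}$ of points of $\R^d$. The \emph{oracle} of a problem answers it by
\[
\cO(q):=\big(\nabla f_i(y_i),\,P_{X_i}(z_i)\big)_{i\in\cN}.
\]
An \emph{algorithm} is a system
\begin{equation}\label{system}
q^t=Q_t(s^t),\qquad s^{t+1}=F_t\big(s^t,\cO(q^t)\big),\qquad (x_i^t)_{i\in\cN}=R_t(s^t),
\end{equation}
whose state lies in a metric space $S$ and whose outputs $x_i^t\in\R^d$ estimate $\theta\sr$. The maps and the initial state $s^0$ may depend on $d$ and on the network, but not on the problem. Products carry the maximum metric.

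\begin{definition}
The algorithm is \emph{Lipschitz}, with constant $\Lambda\ge1$, if all $Q_t,F_t,R_t$ are $\Lambda$-Lipschitz. It is \emph{locally Lipschitz} if $S$ is a closed subset of a Euclidean space and the three maps are locally Lipschitz and independent of $t$.

It is \emph{distributed} if the state is partitioned among the agents as follows. Each agent computes its query, its estimate and one message in $\R^d$ per neighbor from its own state. It then updates that state using only its own oracle answers and the messages it receives.
\end{definition}

An iteration with a bounded number of successive oracle calls counts as that many steps of \eqref{system}. Hence Lipschitz algorithms include gradient-projection versions of the usual primal-dual, tracking and splitting methods with bounded coefficients, also with momentum or scheduled restarts. Rules that normalize small vectors or branch on comparisons, such as the ellipsoid method, are in general excluded.

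\subsection{Convergence Results}\label{s.res}
Section~\ref{s.family} defines a family $\cU$ of problems satisfying Assumption~\ref{a.data} with uniform constants. It is an open ball in a complete metric space.

\begin{theorem}\label{t.lower}
Let $d\ge3$ and $n\ge2$.
\begin{enumerate}
\item For every Lipschitz algorithm, distributed or not, there is a residual set of problems in $\cU$ on each of which
\begin{equation}\label{slow}
|x_1^t-\theta\sr|>\exp\big(-C\sqrt{t\log t}\,\big)\quad\text{for infinitely many }t,
\end{equation}
where $C=2\log(2\Lambda^2)+7$.
\item For every locally Lipschitz algorithm, there is a residual set of problems in $\cU$ on each of which either the state is unbounded or \eqref{slow} holds for some $C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t.upper}
For every $d$ and every network satisfying Assumption~\ref{a.net}, there are a Lipschitz distributed algorithm and $c=c(d,n)>0$ with the following property. For every problem satisfying Assumption~\ref{a.data} there is $C$ such that
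\[
\max_{i\in\cN}|x_i^t-\theta\sr|\le C\exp\big(-c\sqrt{t\log t}\,\big)\qquad\forall t\ge1 .
\]
\end{theorem}

\begin{theorem}\label{t.plane}
For $d\le2$ and every network satisfying Assumption~\ref{a.net}, there is a Lipschitz distributed algorithm with the following property. For every problem satisfying Assumption~\ref{a.data} there are $C$ and $\mu\in(0,1)$ such that $\max_i|x_i^t-\theta\sr|\le C\mu^t$ for all $t$.
\end{theorem}

Theorem~\ref{t.lower} is proved in Section~\ref{s.lower}, and the other two in Section~\ref{s.upper}.

Suppose that the state of a Lipschitz algorithm approaches exponentially fast a set on which all estimates equal $\theta\sr$. Then the estimates converge linearly, contrary to \eqref{slow}. The same is true of a bounded trajectory of a locally Lipschitz algorithm. Theorem~\ref{t.lower} thus excludes semiglobal exponential stability of the kind proved in \cite{RBNP} (with bounded trajectories, in the locally Lipschitz case). Countable intersections of residual sets are residual, so one problem is hard simultaneously for all stepsizes $\gamma=1,\frac12,\frac13,\dots$ of a given method. A guarantee ``for all sufficiently small $\gamma$'' is therefore excluded too.

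\begin{remark}
The function $g_i=\frac12\dist(\cdot,X_i)^2$ is convex, has the Lipschitz gradient $\mathrm{id}-P_{X_i}$, and satisfies $g_i=\frac12|\nabla g_i|^2$. So part~2 of Theorem~\ref{t.lower} also applies to locally Lipschitz methods that evaluate $g_i$ and $\nabla g_i$. This does not conflict with \cite{RBNP}, whose regularity assumptions these functions violate.
\end{remark}

\begin{remark}
A generic convex body has a continuously differentiable boundary \cite{Klee}. By Lemma~\ref{l.family} below, the hard problems can therefore be chosen with two $C^1$ boundaries whose normals at $\theta\sr$ are almost orthogonal. First-order regularity of the sets does not restore linear convergence.
\end{remark}

\section{Lower Bound Analysis}\label{s.lower}
We place on $X_1$ a narrow rounded ridge that crosses the boundary plane of $X_2$ at a very small angle $\sigma$. Reshaping a strip of the ridge of width about $\sigma\eta$ moves the optimum along the plane on the scale $\eta$, but changes every projection by only $O(\sigma\eta)$. A Lipschitz algorithm needs order $\log(1/\sigma)$ steps to react on the scale $\eta$. During this delay its gradient queries miss the new optimum, so the cost can be altered there without being noticed. That moves the optimum to an unexplored part of the ridge, and the argument repeats.

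We take $d=3$ and write $\theta=(u,v,w)$. For $d>3$, multiply all sets by $\R^{d-3}$ and add half the squared norm of the extra coordinates to each cost. The extra components of the oracle are $1$-Lipschitz and are the same for all problems, so the proof is unchanged.

\subsection{The Family of Problems}\label{s.family}
Let $a\in C^2(\R)$ have bounded second derivative, and let $X\subset\R^3$ be nonempty, compact and convex. The problem $(a,X)$ has
\[
f_i=f_a:=a(u)+\tfrac12(v-1)^2+\tfrac12(w+1)^2\quad(i\in\cN),\qquad X_1=X,\qquad X_i=\{v\le0\}\quad(i\ge2).
\]
We identify functions $a$ that differ by a constant. The distance
\[
|a'(0)-\tilde a'(0)|+\sup|a''-\tilde a''|+d_H(X,\tilde X)
\]
is complete. Let $\cU$ be the open ball of radius $\varepsilon_0$ around $\big(u^2/2,\ \mathbb B_1((0,0,1))\big)$, with $\varepsilon_0$ given by the next lemma.

\begin{lemma}\label{l.family}
There is $\varepsilon_0\in(0,1/10]$ such that the following hold on $\cU$.
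\begin{enumerate}
\item Assumption~\ref{a.data} holds, $\diam X\le3$, and $\cO$ is $2$-Lipschitz.
\item The solution is continuous in the problem, and $\cO(q)$ is jointly continuous in the problem and in $q$.
\item The solution has the form $\theta\sr=(u\sr,0,w\sr)$, and $X$ has a normal $N\sr=(p\sr,\tau,-1)$ at $\theta\sr$ with
\[
a'(u\sr)+(1+w\sr)p\sr=0,\qquad |w\sr|,\ |p\sr|,\ |\tau|\le1/100 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{p.family}.\end{proof}

\subsection{The Gain of an Algorithm}
Let $\cV\subset\cU$. Consider two problems in $\cV$ whose oracles differ by at most $\delta$ everywhere, and agree at the queries made on the first problem at times $t<t_0$. We say that the algorithm has \emph{gain} $\Gamma(\cdot)\ge1$ on $\cV$ if, in every such situation, the queries of the two runs satisfy
\begin{equation}\label{gain}
|q^t-\tilde q^t|\le\Gamma(k)\,\delta\qquad\forall k\ge1,\ \forall t\le t_0+k .
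\end{equation}

\begin{lemma}\label{l.gain}
Suppose that the maps in \eqref{system} are $\Lambda$-Lipschitz on the states and answers reached on problems of $\cV$. Then the algorithm has gain $\Gamma(k)=(2\Lambda^2)^k$ on $\cV$.
\end{lemma}
\begin{proof}
Let $e_t$ be the distance between the two states. Then $e_t=0$ for $t\le t_0$. The answers at time $t$ differ by at most $2\Lambda e_t+\delta$, so $e_{t+1}\le2\Lambda^2e_t+\Lambda\delta$. For $t\le t_0+k$, this gives $|q^t-\tilde q^t|\le\Lambda^2\delta\sum_{j<k}(2\Lambda^2)^j\le(2\Lambda^2)^k\delta$.
\end{proof}

\subsection{The Ridge}\label{s.ridge}
Fix $(a,X)\in\cU$, with $u\sr,w\sr,p\sr,\tau$ as in Lemma~\ref{l.family}. Let $0<\rho\le1/100$ and $0<\sigma\le\rho/10$. Define
\begin{gather*}
u_0:=u\sr,\qquad w_0:=w\sr-\rho,\qquad\theta_0:=(u_0,0,w_0),\qquad p:=-\frac{a'(u_0)}{1+w_0},\\
e:=(1,\sigma,p+\sigma\tau),\qquad Y:=\conv\big(X\cup\{\theta_0+re:|r|\le\rho\}\big).
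\end{gather*}
The set $Y$ has an edge in the direction $e$, which we now round off.

Let $I_0:=[-\sigma^2,\sigma^2]$. A \emph{profile} is a function $b\in C^2(\R)$ with $|b''-1|\le1/2$ and $b(r)=r^2/2$ outside $I_0$. Since $b'$ is increasing,
\begin{equation}\label{slope}
|b'|\le\sigma^2\quad\text{on }I_0 .
\end{equation}
For a profile $b$, define the compact convex sets
\begin{equation}\label{sets}
B_b:=\big\{(0,-\sigma\zeta,-\sigma\tau\zeta+h):|\zeta|\le\sigma,\ b(\zeta)\le h\le\sigma^2\big\},\qquad X_b:=Y+B_b .
\end{equation}
We have $d_H(Y,X)\le\rho+\rho|e|$ and $B_b\subset\mathbb B_{2\sigma^2}(0)$. Hence
\begin{equation}\label{close}
d_H(X_b,X)\le3\rho .
\end{equation}

The first lemma reduces the problem $(\tilde a,X_b)$ to a scalar equation. Put
\[
\nu_b(r):=1+w_0+pr+b(r),\qquad G_{\tilde a,b}(r):=\tilde a'(u_0+r)+\nu_b(r)\big(p+b'(r)\big).
\]

\begin{lemma}\label{l.root}
Let $b$ be a profile and $(\tilde a,X_b)\in\cU$. If $r\in I_0$ and $G_{\tilde a,b}(r)=0$, then the solution of $(\tilde a,X_b)$ is $(u_0+r,\,0,\,w_0+pr+b(r))$.
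\end{lemma}
\begin{proof}See Appendix~\ref{p.root}.\end{proof}

The root can be moved by a local change of either the cost or the profile.

\begin{lemma}\label{l.move}
In the setting of Lemma~\ref{l.root}, let $I=[r-\eta,r+\eta]\subset I_0$, $T\ge2$ and $|r'-r|\le\eta/T^2$. One can make $G$ vanish at $r'$ by adding to $b$ a $C^2$ function $\varphi$ that is supported in $I$ and satisfies $|\varphi''|\le80/T^2$. One can also do so by adding such a function to $\tilde a(u_0+\cdot)$ instead.
\end{lemma}
\begin{proof}See Appendix~\ref{p.move}.\end{proof}

We next record which part of the data a query inspects. The \emph{address} of a gradient query at $(u,v,w)$ is $u-u_0$. For a projection query $z$ of agent~1, choose a decomposition $P_{X_b}(z)=y+\beta$ with $y\in Y$ and $\beta\in B_b$. The parameter $\zeta$ of $\beta$ in \eqref{sets} is an \emph{address} of $z$.

\begin{lemma}\label{l.weak}
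Let the profiles $b,\tilde b$ agree outside $I=[r-\eta,r+\eta]\subset I_0$. If $z$ has an address outside $I$ for $X_b$, then $P_{X_{\tilde b}}(z)=P_{X_b}(z)$. Moreover,
\[
|P_{X_{\tilde b}}(z)-P_{X_b}(z)|\le3\sigma\eta\qquad\forall z\in\R^3 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{p.weak}.\end{proof}

\subsection{Alternating Between the Set and the Cost}
\begin{proposition}\label{p.finite}
Let $\cV\subset\cU$ be open and nonempty, and let an algorithm have gain $\Gamma$ on $\cV$. For every sufficiently large $T$ and every $k\in\{1,\dots,T\}$, some problem in $\cV$ satisfies
\begin{equation}\label{finite}
|x_1^T-\theta\sr|\ge\Gamma(k)^{-2}\,(8nT^3)^{-2\lceil T/k\rceil-3}.
\end{equation}
\end{proposition}

\begin{proof}
Pick $(a,X)\in\cV$, and $\rho\le1/100$ such that $\cV$ contains the ball of radius $4\rho$ around $(a,X)$. Use the construction of Section~\ref{s.ridge} with
\[
\kappa:=\frac1{8nT^3},\qquad\sigma:=\frac{\kappa}{3\Gamma(k)},\qquad\eta_j:=\sigma^2\kappa^{2j},\qquad T_j:=\min\{jk,T\},\qquad J:=\lceil T/k\rceil .
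\]
For large $T$ we have $\sigma\le\rho/10$.

We start from $a_0=a$ and $b_0(r)=r^2/2$, and apply Lemma~\ref{l.move} at most $T+1$ times to each function. All changes are supported in an interval of length less than one. Thus the first and second derivatives change by at most $160/T$ in total. By \eqref{close}, for large $T$ all functions $b$ below are profiles and all problems lie in $\cV$.

Comparing lengths of intervals gives the following fact.
\begin{itemize}
\item[$(\ast)$] Given $r\in\R$, $\eta>0$ and at most $nT$ real numbers, some $r'$ with $|r'-r|\le\eta/T^2$ is at distance at least $4\kappa\eta$ from all of them.
\end{itemize}

For $j=0,\dots,J$ we construct $a_j,b_j,r_j$ such that:
\begin{itemize}
\item[(i)] $G_{a_j,b_j}(r_j)=0$ and $I_j:=[r_j-\eta_j,r_j+\eta_j]\subset I_0$;
\item[(ii)] on the problem $(a_j,X_{b_j})$, each projection query of agent~1 at a time $t<T_j$ has an address outside $I_j$.
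\end{itemize}
For $j=0$ take $r_0=0$. Then (i) follows from the definition of $p$, and (ii) is void. Suppose that (i) and (ii) hold for some $j<J$.

\emph{Changing the set.} Run the algorithm on $(a_j,X_{b_j})$ and list the addresses of all gradient queries at times $t<T_{j+1}$. By $(\ast)$, some $r'$ within $\eta_j/T^2$ of $r_j$ is at distance at least $4\kappa\eta_j$ from this list. By Lemma~\ref{l.move}, we can change $b_j$ inside $I_j$ into a profile $b_{j+1}$ with $G_{a_j,b_{j+1}}(r')=0$.

By (ii) and Lemma~\ref{l.weak}, the new oracle agrees with the old one at the queries made before $T_j$, and differs from it by at most $3\sigma\eta_j$ everywhere. By \eqref{gain}, the queries at times $t<T_{j+1}$ move by at most $3\sigma\eta_j\Gamma(k)=\kappa\eta_j$. Hence, on $(a_j,X_{b_{j+1}})$, all gradient queries at these times have addresses outside
\[
I':=[r'-\kappa\eta_j,\,r'+\kappa\eta_j]\subset I_j .
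\]

\emph{Changing the cost.} In the run on $(a_j,X_{b_{j+1}})$, list one address for each projection query of agent~1 at times $t<T_{j+1}$. By $(\ast)$, some $r_{j+1}$ within $\kappa\eta_j/T^2$ of $r'$ is at distance at least $4\kappa^2\eta_j=4\eta_{j+1}$ from this list. By Lemma~\ref{l.move}, we can change $a_j$ inside $u_0+I'$ into $a_{j+1}$ with $G_{a_{j+1},b_{j+1}}(r_{j+1})=0$.

This change alters no answer received before $T_{j+1}$. The queries and their addresses therefore stay the same, which proves (ii) for $j+1$. Since $I_{j+1}\subset I'$, (i) holds as well.

\emph{Conclusion.} We have $T_J=T$. Change $b_J$ once more inside $I_J$, moving the root to $r_J+\eta_J/T^2$. By (ii) and Lemma~\ref{l.weak}, the output $x_1^T$ is unaffected. By Lemma~\ref{l.root}, the solution moves by at least $\eta_J/T^2$. On one of the two problems the error is thus at least
\[
\frac{\eta_J}{2T^2}=\frac{\kappa^{2J+2}}{18\,T^2\,\Gamma(k)^2}\ge\frac{\kappa^{2J+3}}{\Gamma(k)^2}.\qedhere
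\]
\end{proof}

\subsection{From Finite Horizons to a Single Problem}
We now prove Theorem~\ref{t.lower}. For a Lipschitz algorithm, combine Lemma~\ref{l.gain} with Proposition~\ref{p.finite} and take $k=\lceil\sqrt{T\log T}\rceil$. The right-hand side of \eqref{finite} becomes
\[
\exp\Big(-\big(2\log(2\Lambda^2)+6+o(1)\big)\sqrt{T\log T}\Big).
\]
Hence, for every $T_0$, the problems for which the inequality in \eqref{slow} holds at some $t\ge T_0$ are dense in $\cU$. They form an open set, because $\theta\sr$ and each $x_1^t$ are continuous in the problem by Lemma~\ref{l.family}. Intersecting over $T_0$ proves part~1.

For part~2, let $\mathcal K_M$, $M=1,2,\dots$, be the set of problems on which $|s^t|\le M$ for all $t$. It is closed in $\cU$, so its boundary is nowhere dense. On $\mathcal K_M$ the states, queries and answers stay in compact sets, where the maps of the algorithm are Lipschitz. The preceding argument then shows that \eqref{slow} holds, with $C$ depending on $M$, on a residual subset of the interior of $\mathcal K_M$. Thus the problems that have a bounded state and violate \eqref{slow} for every $C$ lie in a countable union of nowhere dense sets. \qed

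\begin{remark}
Smaller gains force slower convergence. Suppose that a Lipschitz algorithm has nonexpansive closed-loop maps $s\mapsto F_t(s,\cO(Q_t(s)))$ on every problem of $\cU$. The recursion in Lemma~\ref{l.gain} becomes $e_{t+1}\le e_t+\Lambda\delta$, so $\Gamma(k)=\Lambda^2k$. Taking $k=T$ in \eqref{finite} shows that, on a residual set of problems, the error exceeds $t^{-18}$ infinitely often. We have not optimized this exponent.
\end{remark}

\section{Upper Bound Analysis}\label{s.upper}
Both algorithms run independent phases indexed by the powers of two $m\ge m_0(d)$, on a schedule that does not depend on the problem. The result of each phase is broadcast and becomes the estimate of every agent. ``For large $m$'' means beyond a threshold that may depend on the problem. Constants in iteration counts and in Lipschitz bounds of the algorithm depend only on $d$ and $n$.

\subsection{Preliminary Definitions}
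Let $\mathbb B_{\bar r}(\bar\theta)\subset\bigcap_iX_i$, and let $C_i$ be the cone of normals to $X_i$ at $\theta\sr$. Testing $\lambda_i\in C_i$ against this ball and against $P_{X_i}(\theta)$ gives
\begin{equation}\label{normals}
\bar r\sum_i|\lambda_i|\le\Big\langle\sum_i\lambda_i,\ \theta\sr-\bar\theta\Big\rangle,\qquad\sprod{\lambda_i}{\theta-\theta\sr}\le|\lambda_i|\dist(\theta,X_i).
\end{equation}
Because the sets have a common interior point, the normal cone of their intersection is $\sum_iC_i$ \cite[Cor.~23.8.1]{Rock}. Hence $-\nabla f(\theta\sr)\in\sum_iC_i$.

Let $h_\delta(s)=s^2/(2\delta)$ for $0\le s\le\delta$ and $h_\delta(s)=s-\delta/2$ for $s>\delta$. Define
\[
\Phi_{m,\delta}(\theta):=f(\theta)+m\sum_ih_\delta\big(\dist(\theta,X_i)\big),\qquad
\nabla\Phi_{m,\delta}(\theta)=\nabla f(\theta)+\frac m\delta\sum_i\Pi_\delta\big(\theta-P_{X_i}(\theta)\big).
\]
In phase $m$ we write $\delta=2^{-m}$, $\Phi=\Phi_{m,\delta}$ and $V=\nabla\Phi$. The function $\Phi$ is $\mu_f$-strongly convex, and $\Phi(\theta\sr)=f(\theta\sr)$. For large $m$, the map $V$ is $4^m$-Lipschitz, and \eqref{normals} together with $h_\delta(s)\ge s-\delta/2$ gives
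\begin{equation}\label{growth}
\Phi(\theta)\ge f(\theta\sr)+\frac{\mu_f}2|\theta-\theta\sr|^2-\frac{nm\delta}2 .
\end{equation}
In particular, the minimizer $\hat\theta$ of $\Phi$ satisfies $|\hat\theta-\theta\sr|^2\le nm\delta/\mu_f$.

Fix a rooted spanning tree. Each agent's state is a finitely supported sequence of vectors, with the supremum norm. We use two operations.

\emph{Evaluation.} The root sends $l$ points down the tree, one per iteration. For each point $y$, agent $i$ computes $\alpha\nabla f_i(y)+\Pi_\beta(y-P_{X_i}(y))$, where $\alpha\in(0,1]$ and $\beta>0$ are set by the schedule. These vectors are summed up the tree, again one per iteration. In $O(l+n)$ iterations the root obtains $\alpha\nabla\Phi_{\beta/\alpha,\beta}(y)$ for all $l$ points. The choice $\beta=\delta$, $\alpha=\delta/m$ gives $(\delta/m)V(y)$. The root obtains $\nabla f(y)$ or $P_{X_i}(y)$ in the same way.

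\emph{Amplification.} The root can apply any $2^k$-Lipschitz map to its memory in $k+1$ iterations. It computes $2^{-k}$ times the map and then doubles the result $k$ times.

Every iteration of these operations is Lipschitz with a constant that depends only on $n$.

\subsection{Arbitrary Dimension}
The phase is a smoothed cutting-plane method. Choosing new query points takes $O(m)$ iterations of amplification, so we make up to $m$ cuts at a time. Set
\[
\ell:=\lfloor m^{1/(d(d+3))}\rfloor,\qquad h:=\ell^{-(d+1)},\qquad\mathcal Z:=h\mathbb Z^d\cap[-\ell,\ell]^d,\qquad J:=\lceil6dm/\log_2\ell\rceil .
\]
Choose $m_0(d)$ so that $\ell\ge3$. Then $\mathcal Z$ has $(2\ell^{d+2}+1)^d\le m$ points.

The phase has rounds $j=0,\dots,J-1$. Let $\mathcal Y_j$ be the list of points queried before round $j$, and put
\[
M_j(x):=2^{(6d+2)m}\sum_{y\in\mathcal Y_j}\max\{0,\sprod{V(y)}{x-y}\},\qquad Z_j:=\int_{[-m,m]^d}e^{-M_j(x)}\,dx .
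\]
Let $\pi_j$ be the probability density $e^{-M_j}/Z_j$ on $[-m,m]^d$, with mean $c_j$ and covariance $\Sigma_j$. Obtain $W_j$ by applying $s\mapsto\sqrt{\max\{s,2^{-12dm}\}}$ to the eigenvalues of $\Sigma_j$. Round $j$ evaluates $V$ on $c_j+W_j\mathcal Z$. The result of the phase is
\begin{equation}\label{output}
\frac{\sum_{y\in\mathcal Y_J}\omega(y)\,y}{\max\{\delta,\sum_{y\in\mathcal Y_J}\omega(y)\}},\qquad\omega(y):=\max\{0,\,2\delta-|V(y)|\}.
\end{equation}
In these formulas, the root first applies $\Pi_{2^m}$ to every stored $y$ and $V(y)$. For large $m$ this has no effect, since both are bounded by a polynomial in $m$.

\begin{lemma}\label{l.phase}
The phase can be carried out in $O(m^2/\log m)$ iterations of evaluation and amplification. For large $m$, its result is within $2^{-m/3}$ of $\theta\sr$.
\end{lemma}
\begin{proof}See Appendix~\ref{p.phase}.\end{proof}

Let $m$ be the last phase completed by time $t$. Phase $2m$ is unfinished, so $t=O(m^2/\log m)$. Hence $m\ge c\sqrt{t\log t}$ for some $c=c(d,n)>0$ and all large $t$. Enlarging $C$ to cover the finitely many remaining iterations proves Theorem~\ref{t.upper}. \qed

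\begin{remark}
Without the Lipschitz requirement no amplification is needed. Taking for $\ell$ a large constant then gives phases of length $O(m)$, by the same proof, and hence linear convergence. So this requirement cannot be dropped from Theorem~\ref{t.lower}.
\end{remark}

\subsection{Dimensions One and Two}
In the plane, either one set determines the optimum or the optimum is sharp. Phase $m$ tries both possibilities. For each $j=2,\dots,\lfloor m^{1/4}\rfloor$, the root performs $\lceil m/j^2\rceil$ steps, from $\theta^0=0$, of each of the $n+1$ recursions
\begin{align}
\theta^{s+1}&=P_{X_i}\big(\theta^s-j^{-1}\nabla f(\theta^s)\big),&&i\in\cN,\label{recA}\\
\theta^{s+1}&=\theta^s-\alpha_s\nabla\Phi_{j,\,j\alpha_s}(\theta^s),&&\alpha_s:=j^{-2}(1-j^{-4})^s.\label{recB}
\end{align}
These steps need no amplification, so they take $O(m)$ iterations in total. Their end points, projected onto $\mathbb B_m(0)$, are the \emph{candidates}.

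\begin{lemma}\label{l.cand}
Let $d\le2$. For every problem satisfying Assumption~\ref{a.data}, there is $c'\in(0,1/2]$ such that, for large $m$, some candidate $\hat y$ is within $2^{-c'm}$ of $\theta\sr$.
\end{lemma}
\begin{proof}See Appendix~\ref{p.cand}.\end{proof}

To select among the candidates, the root evaluates $V$ at their $O(\sqrt m)$ midpoints and forms the scores
\[
\chi(y):=\max_{y'}\big\langle V\big(\tfrac{y+y'}2\big),\,y-y'\big\rangle .
\]
It returns the average of the candidates with weights proportional to $\exp(-2^m\chi(y))$. With the values of $V$ truncated by $\Pi_{2^m}$ as before, this is a $2^{O(m)}$-Lipschitz function of the stored data. The whole phase therefore takes $O(m)$ iterations.

For $\bar y=(y+y')/2$, convexity gives
\[
2\big(\Phi(\bar y)-\Phi(y')\big)\le\sprod{V(\bar y)}{y-y'}\le2\big(\Phi(y)-\Phi(\bar y)\big).
\]
Let $\epsilon:=\Phi(\hat y)-f(\theta\sr)+nm\delta/2$. Since $|V|\le Cm$ near $\theta\sr$, we have $\epsilon\le Cm2^{-c'm}$, where $C$ denotes problem-dependent constants. By \eqref{growth},
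\[
\chi(\hat y)\le2\epsilon,\qquad\chi(y)\ge\mu_f\big|\tfrac{y+\hat y}2-\theta\sr\big|^2-2\epsilon\quad\text{for every candidate }y .
\]
Candidates with $\chi(y)\le2\epsilon+2^{-m/2}$ are thus within $C\sqrt m\,2^{-c'm/2}$ of $\theta\sr$. Each other candidate has norm at most $m$ and weight at most $\exp(-2^{m/2})$. For large $m$, the result is within $2^{-c'm/3}$ of $\theta\sr$. The last phase $m$ completed by time $t$ satisfies $t=O(m)$, and Theorem~\ref{t.plane} follows. \qed

\section{Conclusions}
For $d\ge3$, strong convexity and a Slater condition do not allow any deterministic Lipschitz algorithm with local projections to converge linearly on all problems. The best guaranteed rate is $\exp(-\Theta(\sqrt{t\log t}))$. The obstacle is the division of the feasible set among separate oracles, since it remains when communication is free. Exponential stability results for such algorithms therefore require some further hypothesis on the problem, such as the smoothness or calmness conditions used in the literature.

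We have not treated randomized algorithms. It also remains open whether the rates of Theorems~\ref{t.upper} and~\ref{t.plane} can be attained by Lyapunov stable time-invariant systems with fixed finite memory.

\appendix

\section{Proof of Lemma~\ref{l.family}}\label{p.family}
Let $\varepsilon_0\le1/10$. Comparing support functions shows that $X$ lies between the balls of radii $0.9$ and $1.1$ centered at $(0,0,1)$. Also $0.9\le a''\le1.1$. This proves item~1.

Let $(a_k,X_k)\to(a,X)$ and $z_k\to z$. Every limit point of $P_{X_k}(z_k)$ lies in $X$ at distance $\dist(z,X)$ from $z$, so it equals $P_X(z)$. The gradients converge locally uniformly. Every limit point of the solutions is feasible for $(a,X)$. It is also optimal, because the interior points of $X\cap\{v\le0\}$ are dense in that set and each of them is feasible for large $k$. This proves item~2.

The optimality condition reads
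\[
-\big(a'(u\sr),\,v\sr-1,\,w\sr+1\big)=N+\lambda(0,1,0),\qquad\lambda\ge0,\quad\lambda v\sr=0,
\]
with $N$ normal to $X$ at $\theta\sr$. At the center of $\cU$ it holds with $\theta\sr=0$, $N=(0,0,-1)$ and $\lambda=1$. As the problem tends to the center, $\theta\sr\to0$, so we may write $N=(1+w\sr)(p\sr,\tau,-1)$. Every limit of $N/|N|$ is normal to the ball at the origin, and hence equals $(0,0,-1)$. Thus $p\sr,\tau\to0$ and $\lambda=1-v\sr-(1+w\sr)\tau\to1$. For small $\varepsilon_0$ this forces $v\sr=0$ and gives item~3. \qed

\section{Proof of Lemma~\ref{l.root}}\label{p.root}
The stated point is $\theta=y+\beta$, where $y=\theta_0+re\in Y$ and $\beta=(0,-\sigma r,-\sigma\tau r+b(r))\in B_b$. Define
\[
N:=\big(p+b'(r),\ \tau-b'(r)/\sigma,\ -1\big).
\]
The inner product of $N$ with the point of $B_b$ having parameters $(\zeta,h)$ is $b'(r)\zeta-h$. By convexity of $b$, this is largest at $(r,b(r))$. So $N$ is normal to $B_b$ at $\beta$.

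Next, $p=p\sr(1+w\sr)/(1+w_0)$ gives $|p-p\sr|\le\rho/50$. By \eqref{slope}, $|N-N\sr|\le\rho/50+\sigma^2+\sigma\le\rho/4$. Let $\theta\sr$ be the solution of the original problem $(a,X)$. For $x\in X$,
\[
\sprod N{x-\theta_0}=\sprod{N\sr}{x-\theta\sr}+\sprod{N-N\sr}{x-\theta\sr}-\rho\le\tfrac34\rho-\rho<0 .
\]
Since also $\sprod Ne=0$, the vector $N$ is normal to $Y$ at $y$. It is therefore normal to $X_b$ at $\theta$.

On $I_0$ we have $0.9\le\nu_b\le1.1$, so $\lambda:=1-\nu_b(r)(\tau-b'(r)/\sigma)$ is positive. Finally,
\[
\nabla f_{\tilde a}(\theta)+\nu_b(r)N+\lambda(0,1,0)=\big(G_{\tilde a,b}(r),0,0\big)=0 .
\]
As $\theta$ lies on the plane $v=0$, it is optimal. \qed

\section{Proof of Lemma~\ref{l.move}}\label{p.move}
On $I_0$ we have $0<G'=\tilde a''(u_0+\cdot)+(p+b')^2+\nu_bb''\le3$. Hence $|G(r')|\le3\eta/T^2$.

Let $\psi(x)=x(1-x^2)^3$ on $[-1,1]$ and $\psi=0$ elsewhere. Then $\psi\in C^2$, $\psi(0)=0$, $\psi'(0)=1$ and $|\psi''|\le10$. The function
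\[
\varphi(x):=g\,\frac\eta2\,\psi\Big(\frac{2(x-r')}\eta\Big)
\]
is supported in $I$ and satisfies $\varphi(r')=0$, $\varphi'(r')=g$ and $|\varphi''|\le20|g|/\eta$. Take $g=-G(r')/\nu_b(r')$ when changing the profile, and $g=-G(r')$ when changing the cost. In both cases the new $G$ vanishes at $r'$, and $|g|\le4\eta/T^2$. \qed

\section{Proof of Lemma~\ref{l.weak}}\label{p.weak}
By \eqref{slope}, both profiles stay within $2\sigma^2\eta$ of $b(r-\eta)=\tilde b(r-\eta)$ on $I$. Hence $B_b$ and $B_{\tilde b}$ coincide outside the compact set
\[
D:=\big\{(0,-\sigma\zeta,-\sigma\tau\zeta+h):\zeta\in I,\ |h-b(r-\eta)|\le2\sigma^2\eta\big\},
\]
and $\diam D\le2\sigma\eta(1+|\tau|)+4\sigma^2\eta\le3\sigma\eta$.

Write $x=P_{X_b}(z)=y+\beta$ and $\tilde x=P_{X_{\tilde b}}(z)=\tilde y+\tilde\beta$, with $y,\tilde y\in Y$, $\beta\in B_b$ and $\tilde\beta\in B_{\tilde b}$.

Suppose that $\beta\notin D$. The sets $B_b$ and $B_{\tilde b}$ coincide near $\beta$. So $(y,\beta)$ is a local minimizer of the convex function $(y',\beta')\mapsto|z-y'-\beta'|^2$ on $Y\times B_{\tilde b}$. It is then a global minimizer, and $x=\tilde x$. This proves the first claim. By symmetry, $x=\tilde x$ also when $\tilde\beta\notin D$.

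Suppose now that $\beta,\tilde\beta\in D$. Since $\tilde y+\beta\in X_b$ and $y+\tilde\beta\in X_{\tilde b}$,
\[
\sprod{z-x}{\tilde y-y}\le0,\qquad\sprod{z-\tilde x}{y-\tilde y}\le0 .
\]
Adding gives $\sprod{\tilde x-x}{\tilde y-y}\le0$. Therefore $|\tilde x-x|^2\le\sprod{\tilde x-x}{\tilde\beta-\beta}\le|\tilde x-x|\diam D$. \qed

\section{Proof of Lemma~\ref{l.phase}}\label{p.phase}
\emph{Duration.} The root stores $O(m^2)$ pairs $(y,(\delta/m)V(y))$. Because of the truncation, $M_j$ depends on them in a $2^{O(m)}$-Lipschitz way, in the supremum norm on the cube. Let $\pi,\tilde\pi$ be the densities proportional to $e^{-M},e^{-\tilde M}$, and let $g$ be bounded. Differentiating along the segment from $M$ to $\tilde M$ gives
\[
\Big|\int g\,\pi-\int g\,\tilde\pi\Big|\le2\sup|g|\,\sup|M-\tilde M| .
\]
Hence $c_j$ and $\Sigma_j$ are $2^{O(m)}$-Lipschitz in the data. So is $W_j$, since a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. The same bound holds for \eqref{output}. Each round thus takes $O(m)$ iterations, and $J=O(m/\log m)$.

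\emph{Accuracy.} Let $m$ be large. We claim that $|V(y)|<\delta$ for some $y\in\mathcal Y_J$. Suppose not.

Since $V$ is $4^m$-Lipschitz, for $y\in\mathcal Y_J$ and $|x-\hat\theta|\le8^{-m}$ we have
\[
\Phi(x)-\Phi(\hat\theta)\le\tfrac12\,4^{-m}\delta^2\le\Phi(y)-\Phi(\hat\theta).
\]
It follows that $\sprod{V(y)}{x-y}\le\Phi(x)-\Phi(y)\le0$. So every $M_j$ vanishes on $\mathbb B_{8^{-m}}(\hat\theta)$, which lies in the cube, and
\begin{equation}\label{Zlow}
Z_j\ge2^{-4dm},\qquad j=0,\dots,J .
\end{equation}
Thus $\pi_j\le2^{4dm}$, and the marginal density of $\pi_j$ in any direction is at most $2^{5dm}$. A density on $\R$ that is bounded by $K$ has variance at least $1/(12K^2)$. Hence $\Sigma_j\ge2^{-12dm}I$, and $W_j=\Sigma_j^{1/2}\ge2^{-6dm}I$.

Let $x$ have density $\pi_j$. The vector $\xi=W_j^{-1}(x-c_j)$ has a log-concave density with zero mean and identity covariance. Such a density is bounded by a constant depending only on $d$ \cite[Thm.~5.14]{LV}. Below, $C_d$ denotes constants of this kind.

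Put $\Delta:=M_{j+1}-M_j\ge0$, and consider the convex set
\[
E:=\{\xi\in[-\ell,\ell]^d:\Delta(c_j+W_j\xi)\le m\}.
\]
Let $z\in\mathcal Z$ and $y=c_j+W_jz$. At some $\xi\in\mathbb B_h(z)$, the term of $\Delta$ belonging to $y$ equals
\[
2^{(6d+2)m}\,h\,|W_jV(y)|\ge2^mh>m .
\]
So $E$ contains none of the balls $\mathbb B_h(z)$, and hence no ball of radius $(1+\sqrt d)h$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $E$ is at most that of $[-\ell,\ell]^d$. Therefore $E$ has volume at most $C_dh\ell^{d-1}=C_d\ell^{-2}$.

By Chebyshev's inequality, $\xi\notin[-\ell,\ell]^d$ has probability at most $d\ell^{-2}$. Altogether,
\[
\frac{Z_{j+1}}{Z_j}=\int e^{-\Delta}\pi_j\le C_d\ell^{-2}+e^{-m}\le\frac1\ell .
\]
Consequently $Z_J\le(2m)^d\,2^{-6dm}<2^{-4dm}$. This contradicts \eqref{Zlow} and proves the claim.

By the claim, $\sum_y\omega(y)\ge\delta$. So \eqref{output} is a convex combination of points with $|V(y)|<2\delta$, each of which is within $2\delta/\mu_f$ of $\hat\theta$. The error is at most $2\delta/\mu_f+\sqrt{nm\delta/\mu_f}\le2^{-m/3}$. \qed

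\section{Proof of Lemma~\ref{l.cand}}\label{p.cand}
It suffices to find one fixed $j$ for which one of the recursions converges linearly to $\theta\sr$.

If $-\nabla f(\theta\sr)\in C_i$ for some $i$, then $\theta\sr$ minimizes $f$ on $X_i$. For large $j$, the corresponding recursion \eqref{recA} is a contraction with fixed point $\theta\sr$.

Suppose that $-\nabla f(\theta\sr)$ lies in no $C_i$. By the first inequality in \eqref{normals}, the cone $\sum_iC_i$ is closed and contains no line. Since $d\le2$, each of its boundary points is zero or spans an extreme ray, and so belongs to some $C_i$. Hence $-\nabla f(\theta\sr)$ is an interior point.

There is therefore $c>0$ such that, for every unit vector $e$, we can write $-\nabla f(\theta\sr)+ce=\sum_i\lambda_i$ with $\lambda_i\in C_i$. By \eqref{normals}, the $\lambda_i$ are bounded uniformly in $e$. Take $e$ in the direction of $\theta-\theta\sr$. Convexity of $f$ and the second inequality in \eqref{normals} give, for all large $j$,
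\[
f(\theta)+j\sum_i\dist(\theta,X_i)\ge f(\theta\sr)+c\,|\theta-\theta\sr|\qquad\forall\theta\in\R^d .
\]

Let $e_s=|\theta^s-\theta\sr|$ along \eqref{recB}. We show by induction that $e_s\le j^3\alpha_s$ when $j$ is large. For $s=0$ this says $|\theta\sr|\le j$. Suppose it holds at $s$, and write $g=\nabla\Phi_{j,j\alpha_s}(\theta^s)$. Then $e_s\le j$, so $|g|\le Cj$ with $C$ independent of $j$ and $s$. By convexity and the last display, $\sprod g{\theta^s-\theta\sr}\ge ce_s-nj^2\alpha_s/2$. With $C'=C^2+n$, we obtain
\[
e_{s+1}^2\le e_s^2-2c\alpha_se_s+C'j^2\alpha_s^2 .
\]
The right-hand side is convex in $e_s\in[0,j^3\alpha_s]$, so it is largest at an end point. For large $j$,
\[
e_{s+1}^2\le\alpha_s^2\max\{C'j^2,\ j^6-2cj^3+C'j^2\}\le\alpha_s^2(j^6-2j^2)\le j^6\alpha_{s+1}^2 .
\]
Thus $e_s\le j(1-j^{-4})^s$ for all $s$. \qed

\begin{thebibliography}{99}
\bibitem{ARYS} Alghunaim, S.A., Ryu, E.K., Yuan, K., Sayed, A.H.: Decentralized proximal gradient algorithms with linear convergence rates. IEEE Trans. Autom. Control 66 (2021). arXiv:1909.06479
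\bibitem{BNP22} Bin, M., Notarnicola, I., Parisini, T.: Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization. In: IEEE Conference on Decision and Control (2022)
\bibitem{BNP24} Bin, M., Notarnicola, I., Parisini, T.: Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization. Math. Program. 208 (2024)
\bibitem{Goffin} Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. 13 (1977)
\bibitem{GSCW} Guo, L., Shi, X., Cao, J., Wang, Z.: Decentralized inexact proximal gradient method with network-independent stepsizes for convex composite optimization. arXiv:2302.03238 (2023)
\bibitem{Klee} Klee, V.: Some new results on smoothness and rotundity in normed linear spaces. Math. Ann. 139 (1959)
\bibitem{LFP} Latafat, P., Freris, N.M., Patrinos, P.: A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. IEEE Trans. Autom. Control 64 (2019)
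\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30 (2007)
\bibitem{LTT} Luke, D.R., Teboulle, M., Thao, N.H.: Necessary conditions for linear convergence of iterated expansive, set-valued mappings. Math. Program. 180 (2020)
\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{QL} Qu, G., Li, N.: Harnessing smoothness to accelerate distributed optimization. IEEE Trans. Control Netw. Syst. 5 (2018). arXiv:1605.07112
\bibitem{RBNP} Ren, X., Bin, M., Notarnicola, I., Parisini, T.: An exponentially stable discrete-time primal-dual algorithm for distributed constrained optimization. arXiv preprint (March 2025)
\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
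\bibitem{YX} Yuan, T., Xiao, X.: Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400 (2026)
\end{thebibliography}

\end{document}
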